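# Quantum state certification with local measurements and shared GHZ states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certifying a $d$-dimensional state to accuracy $\varepsilon$ in trace norm takes $\Theta(d^2/\varepsilon^2)$ copies with fixed single-copy measurements, $\Theta(d^{3/2}/\varepsilon^2)$ copies when the measurements share random bits, and $\Theta(d/\varepsilon^2)$ copies with a joint measurement. We show that the last gap closes when some of the shared bits are kept in superposition.

In our model each of $n$ nodes holds one copy, free shared randomness, and one qubit from each of $s$ GHZ states. The nodes measure locally, do not communicate with each other, and report to a classical referee. We show that
$$n=O\left(\frac{d^2}{\varepsilon^2\sqrt{\min\{d+s,\,d^2\}}}\right)$$
copies suffice. For $\varepsilon\le c/\sqrt{d\log d}$ we prove a matching worst-case lower bound, valid for every shared state whose max-relative entropy of entanglement is at most $s$. In this range, $O(d)$ GHZ states save only a constant factor, and $\Theta(d^2)$ are necessary and sufficient for the rate of joint measurements.

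We also show that $\mathrm{poly}(n,d,1/\delta)$ GHZ states let the nodes simulate weak Schur sampling and Keyl's measurement to error $\delta$. Thus every task that depends only on the spectrum can be solved in this model with no extra copies and additional error $\delta$.

## 1 Introduction

In quantum state certification, a tester receives $n$ copies of an unknown state $\rho\in\mathbb C^{d\times d}$ and a description of a state $\rho_0$. It must decide whether $\rho=\rho_0$ or $\|\rho-\rho_0\|_1>\varepsilon$. The case $\rho_0=\rho_{\rm mm}:=I/d$ is *mixedness testing*.

The optimal tester measures all copies jointly. Suppose instead that the copies sit at $n$ separate nodes, each of which sends one classical message to a referee. What the nodes can achieve depends on what they share in advance.

1. **Nothing.** Each node applies a fixed measurement.
2. **Random bits.** The nodes choose their measurements from a common seed. One shared bit is the state $\frac12(|0^n\rangle\langle0^n|+|1^n\rangle\langle1^n|)$.
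3. **Coherent random bits.** The nodes also share $s$ copies of the GHZ state $(|0^n\rangle+|1^n\rangle)/\sqrt2$, which becomes a shared random bit if it is measured.

Liu and Acharya [LA24a] showed that the step from the first setting to the second is worth a factor of $\sqrt d$, although the seed is independent of $\rho$. A second factor of $\sqrt d$ separates shared randomness from joint measurements. We ask whether that factor can also be gained from a resource prepared before the copies arrive, and how much of the resource is needed.

### 1.1 Prior works

With joint measurements the copy complexity is $\Theta(d/\varepsilon^2)$ [OW15, BOW19]. With randomized single-copy measurements it is $\Theta(d^{3/2}/\varepsilon^2)$ [BCL20, CLO22], even if they are adaptive [CHLL22]. With fixed measurements it is $\Theta(d^2/\varepsilon^2)$ [Yu21, LA24a].

Two recent lines of work interpolate between these rates. Wadhwa and Chen [WC26] reach $\tilde O(d/\varepsilon^2)$ by measuring blocks of $d^2$ copies jointly. The works [DSW26, CDSW26] let each node send qubits to a quantum referee. Both approaches bring quantum information from different copies to one place. The framework of [DSW26] allows Bell pairs between nodes, but its main certification bounds assume that there are none.

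With enough shared entanglement, any joint measurement can be approximated by simultaneous local measurements [Vai03, BK11]. These general constructions use an amount of entanglement at least exponential in the number of qubits measured.

### 1.2 New results

Let $d_s:=\min\{d+s,d^2\}$. Section 2.2 defines GHZ schemes and the larger class of $s$-entangled schemes. Both are non-adaptive and have free shared randomness.

**Theorem 1.** *There is a universal constant $c_0>0$ such that the following hold for every integer $s\ge0$.*

1. *For every $d\ge2$, $\rho_0$ and $\varepsilon\in(0,1]$, a scheme with $s$ GHZ states certifies $\rho_0$ using $O\big(d^2/(\varepsilon^2\sqrt{d_s})\big)$ copies.*
2. *If $d\ge16$ and $\varepsilon^2\sqrt{d_s}\log d\le c_0$, every $s$-entangled scheme for mixedness testing needs $\Omega\big(d^2/(\varepsilon^2\sqrt{d_s})\big)$ copies.*

For $\varepsilon^2\le c_0/(d\log d)$, the bounds match for all $s$. The first $d$ GHZ states then save only a constant factor, and the joint rate is reached at $s=\Theta(d^2)$. This number does not grow as $\varepsilon\to0$.

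| Resource | Worst-case copy complexity | Reference |
|---|---|---|
| None | $d^2/\varepsilon^2$ | [Yu21, LA24a] |
| Shared randomness | $d^{3/2}/\varepsilon^2$ | [BCL20, CLO22] |
| Shared randomness and $s$ GHZ states | $d^2/(\varepsilon^2\sqrt{d_s})$ | **This work** (lower bound for small $\varepsilon$) |
| Joint measurement | $d/\varepsilon^2$ | [OW15, BOW19] |

The lower bound allows the referee to hold part of the shared state. In that generality, the range of $\varepsilon$ on which it holds for all $s$ is optimal up to logarithms. Indeed, teleporting $O(d/\varepsilon^2)$ copies to the referee costs $s=O(d\log d/\varepsilon^2)$, which is $o(d^2)$ once $\varepsilon\gg\sqrt{(\log d)/d}$. Whether part 1 is tight for GHZ schemes at constant $\varepsilon$ remains open.

Our second result goes beyond certification. Keyl's measurement [Key06] is a joint measurement that refines weak Schur sampling. We recall both in Section 6.

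**Theorem 2.** *For all $n,d$ and $\delta\in(0,1)$, there is a scheme with $s=O\big((nd)^8/\delta^4\big)$ GHZ states whose output, on every state of $(\mathbb C^d)^{\otimes n}$, is within total variation distance $\delta$ of the outcome of Keyl's measurement.*

**Corollary 3.** *Consider a task whose valid answers depend only on the spectrum of $\rho$. If a joint measurement on $n$ copies solves it with worst-case error $\beta$, then a scheme with $O((nd)^8/\delta^4)$ GHZ states solves it on the same $n$ copies with error at most $\beta+\delta$.*

Examples are spectrum estimation, entropy estimation and rank testing. The guarantees of Keyl's measurement for principal component analysis and low-rank tomography [OW16] also carry over. We have not optimized the polynomial in Theorem 2, and we do not bound the running time of its referee.

### 1.3 Our techniques

**The advantage of a coherent bit.** Let $A$ be a $\pm1$-valued observable. Measuring $A$ on each copy estimates $\operatorname{Tr}[\rho A]$, but erases the information in observables that anticommute with $A$.

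Suppose each node instead rotates its copy by $e^{\pm iA/\sqrt n}$, with the sign controlled by its GHZ qubit, and then measures that qubit in the Hadamard basis. The parity of the outcomes is sensitive to $\operatorname{Tr}[\rho A]$ at scale $1/\sqrt n$. Each copy has barely moved and can be used again. With a classical shared bit, the same parity would be uniformly random.

We repeat this step with $s$ random observables. The accumulated disturbance can be large, but the quantity we estimate commutes with every round.

**A lower bound through the Laplacian.** The framework of [LA24a] uses the conditional independence of the outcomes, which fails here. We instead run a Brownian motion from $\rho_{\rm mm}$ and deduce that the acceptance probability of a successful tester has a large Laplacian somewhere.

For $s=0$, the Laplacian at $\rho_{\rm mm}$ is $O(nd\max\|\mathcal H\|_{\rm HS})$, where $\mathcal H$ ranges over the Lüders channels of [LA24a] and $\|\mathcal H\|_{\rm HS}^2\le d$. We show that shared entanglement replaces this last $d$ by $d+s$.

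To do so, we replace the shared state by a separable one at a multiplicative cost $2^s$, and absorb the cost in a moment of order $s$. The observables involved do not commute. We bound their moments by counting how many copies they can move away from a product state.

**Many weak rounds.** For Theorem 2, we show that random weak rounds increase a bounded potential until the state is close to a highest weight vector. Reversing time turns this into a statement about the POVM. A minimax argument and a symmetrization then give a guarantee for all inputs.

### 1.4 Related works

**Collective observables.** Measuring a sum of local observables with entangled pointers goes back to [AAV86]. Controlled group actions were used to measure representation labels in [Har05].

Highest weight vectors minimize the total variance of the generators [DF77]. Continuous isotropic measurement drives states toward them [KK08], and for a spin it implements the coherent-state POVM [SJR+18, JC23]. Section 6 builds on this mechanism. What it adds is a discrete, non-interactive implementation at cost polynomial in both $n$ and $d$, for a representation that is not known in advance.

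**Information constraints.** Our model extends the simultaneous-message setting of [ACT20, LA24b]. The main estimate in Section 4 can be viewed as an entanglement-assisted form of the Gill–Massar inequality [GM00]. Lemma 13 adapts the classical flattening reductions of [DK16, Gol16].

**Outline.** Section 2 defines the model. Sections 3 and 4 prove the lower bound, and Section 5 proves the upper bound. Section 6 proves Theorem 2. Three technical proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

Let $\mathbb H_d$ be the real Hilbert space of Hermitian $d\times d$ matrices. Fix an orthonormal basis $V_1,\dots,V_{d^2}$ with $V_{d^2}=I/\sqrt d$. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices.

We write $A^{(i)}$ for $A$ acting on copy $i$, and $J(A):=\sum_{i=1}^nA^{(i)}$. Logarithms are base 2. The letters $c,C$ denote positive universal constants that may change from line to line.

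### 2.2 Problem setup

**Definition 4.** A *scheme* has a random seed $R$ known to everyone, and a state $\gamma$ on finite-dimensional registers $\mathsf G_0,\dots,\mathsf G_n$. Both are independent of $\rho$. Node $i$ applies a finite POVM, determined by $R$, to its copy and $\mathsf G_i$. The referee receives the outcomes, may then measure $\mathsf G_0$, and outputs an answer.

- The scheme is *$s$-entangled* if $\gamma\preceq2^s\gamma'$ for some fully separable state $\gamma'$. That is, the max-relative entropy of entanglement [Dat09] of $\gamma$ is at most $s$.
- It is a *GHZ scheme with $s$ states* if $\mathsf G_0$ is trivial and $\gamma$ consists of $s$ GHZ states on the $n$ nodes.

A GHZ scheme with $s$ states is $s$-entangled, because $\gamma\preceq\sum_{k\in\{0,1\}^s}|k\rangle\langle k|^{\otimes n}$.

A scheme *certifies* $\rho_0$ if it accepts $\rho_0$ with probability at least $2/3$, and accepts each $\rho$ with $\|\rho-\rho_0\|_1>\varepsilon$ with probability at most $1/3$.

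### 2.3 Measuring with one GHZ state

A *round* with observable $A$ and phase $\alpha$ uses one GHZ state. Each node applies $e^{iA}$ to its copy if its qubit is $0$, and $e^{-iA}$ if it is $1$. Node 1 also applies the corresponding phase $e^{\pm i\alpha}$. Each node then measures its qubit in the Hadamard basis. The referee computes the product $b\in\{\pm1\}$ of the outcomes.

**Lemma 5.** *A round acts on the $n$ copies with Kraus operators $K_{+}=\cos(J(A)+\alpha)$ and $K_{-}=\sin(J(A)+\alpha)$.*

*Proof.* Each of the $2^{n-1}$ outcome strings with product $b$ has Kraus operator $2^{-(n+1)/2}\big(e^{i(J(A)+\alpha)}+b\,e^{-i(J(A)+\alpha)}\big)$. ∎

No node needs to know $b$. Hence any sequence of $s$ rounds determined by $R$ is a GHZ scheme.

### 2.4 Concentration inequalities

**Fact 6** (Talagrand's inequality; see [GLZ00, Proposition 3.1]). *Let $\xi_i$ be independent, and let $\zeta=\sup_g|\sum_i(g(\xi_i)-\mathbb Eg(\xi_i))|$ over a separable class of functions with $|g|\le\theta$ and $\sum_i\mathbb Eg(\xi_i)^2\le\nu$. For $p\ge1$,*
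$$(\mathbb E\zeta^p)^{1/p}\le C(\mathbb E\zeta+\sqrt{p\nu}+p\theta).$$

**Fact 7** ([Mec19, Theorem 5.17]). *Let $D\ge4$, and let $g$ be a real function on the unitary group $\mathbb U(D)$ that is $L$-Lipschitz in Hilbert–Schmidt norm. Under Haar measure, $\Pr[|g-\mathbb Eg|>t]\le2e^{-cDt^2/L^2}$.*

## 3 Lower bound framework

The acceptance probability $f(\rho)$ of a scheme is a polynomial in $\rho$. Let $\partial_a$ be the derivative in direction $V_a$, and define
$$\nabla^2:=\sum_{a=1}^{d^2-1}\partial_a^2,\qquad \mathcal W:=\Big\{\text{states }\rho:\ \frac{I}{2d}\preceq\rho\preceq\frac{2I}{d}\Big\}.$$

### 3.1 Le Cam's method along a Brownian path

**Lemma 8.** *There is a universal $\varepsilon_0>0$ such that, for $d\ge16$ and $\varepsilon\le\varepsilon_0$, every mixedness tester satisfies $\sup_{\mathcal W}|\nabla^2f|\ge c\,d^3/\varepsilon^2$.*

The proof is in Appendix A.1.

### 3.2 Shared entanglement limits the Laplacian

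**Theorem 9.** *For every $s$-entangled scheme on $n\ge d^2\lceil\log d\rceil$ copies,*
$$\sup_{\mathcal W}|\nabla^2f|\le C\,nd\sqrt{d+s}.$$

*Proof of Theorem 1, part 2.* If $d+s\ge d^2$, the claim is the $\Omega(d/\varepsilon^2)$ bound for arbitrary measurements [OW15].

Otherwise, add idle nodes until there are $n'=\max\{n,d^2\lceil\log d\rceil\}$ of them. For small $c_0$ we have $\varepsilon\le\varepsilon_0$, so Lemma 8 and Theorem 9 give
$$n'\ge \frac{c\,d^2}{\varepsilon^2\sqrt{d+s}}.$$
For small $c_0$ the right side exceeds $d^2\lceil\log d\rceil$. Hence $n'=n$. ∎

## 4 Proof of Theorem 9

Fix $\rho\in\mathcal W$. By linearity we may also fix the seed $R$. In this section, sums over $a$ run from $1$ to $d^2-1$.

### 4.1 Splitting the nodes

The acceptance probability is multilinear in the states of the $n$ copies. Hence $\nabla^2f=\sum_{i\ne j}\Gamma_{ij}$, where $\Gamma_{ij}$ is obtained by substituting $V_a$ for copies $i$ and $j$ and summing over $a$.

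For $S\subseteq[n]$, let $\Gamma_S=\sum_{i\in S,\,j\notin S}\Gamma_{ij}$. A uniformly random $S$ satisfies $\nabla^2f=4\,\mathbb E\Gamma_S$. It therefore suffices to bound $|\Gamma_S|$ for a fixed $S$. Let $m=|S|$.

Let $x$ be the list of outcomes of the nodes in $S$, and let $M_x$ be its product POVM element. Let $\mathcal G$ be the Hilbert space of all shares outside $S$, including $\mathsf G_0$. Given $x$, acceptance is described by an operator $0\preceq T_x\preceq I$ on $\mathcal G$ and the copies outside $S$.

Put $\varrho=\rho^{\otimes(n-m)}$, and define Hermitian operators on $\mathcal G$ by tracing out those copies:
$$B_{a,x}:=\operatorname{Tr}_{\rm copies}\big[T_x(I\otimes\partial_a\varrho)\big].$$
Then
$$\Gamma_S=\sum_{x,a}\operatorname{Tr}\big[(M_x\otimes B_{a,x})\big(\gamma\otimes\partial_a(\rho^{\otimes m})\big)\big].\tag{1}$$

**Lemma 10.** *For every $x$, $\sum_aB_{a,x}^2\preceq2nd\,I$.*

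*Proof.* Take a unit vector $v\in\mathcal G$ and set $u_a=B_{a,x}v$. Since $\|T_x\|\le1$,
$$\sum_a\|u_a\|^2\le\Big\|\sum_a|v\rangle\langle u_a|\otimes\partial_a\varrho\Big\|_1\le\Big\|\sum_a\langle u_a|\otimes\varrho^{-1/2}\partial_a\varrho\Big\|_{\rm HS}.$$
The second step factors out $|v\rangle\otimes\varrho^{1/2}$, which has Hilbert–Schmidt norm one.

Expand the square of the last norm. Terms in which the two derivatives act on different copies vanish, because $\operatorname{Tr}V_a=0$. The square therefore equals
$$(n-m)\Big\|\sum_a\langle u_a|\otimes\rho^{-1/2}V_a\Big\|_{\rm HS}^2\le2nd\sum_a\|u_a\|^2.$$
Thus $\sum_a\|u_a\|^2\le2nd$. ∎

### 4.2 Passing to reference systems

Write $\rho=\sum_jp_j|j\rangle\langle j|$, and take transposes in this basis. Purify each copy in $S$ by $|\phi\rangle=\sum_j\sqrt{p_j}|j\rangle|j\rangle$.

Let $\Omega_x\succeq0$ be the unnormalized state of the $m$ reference systems and $\mathcal G$ after outcome $x$. Define $\Omega_x'$ in the same way with $\gamma'$ in place of $\gamma$. Then
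$$\Omega_x\preceq2^s\Omega'_x,\qquad\sum_x\operatorname{Tr}_{\mathcal G}\Omega_x=\rho^{\otimes m}.\tag{2}$$

For an operator $\mathbf B$ on $\mathbb C^d\otimes\mathcal G$, let $\mathbf B^{(i)}$ act on reference system $i$ and $\mathcal G$. Let $\operatorname{Tr}_1$ be the partial trace over the first factor, and set
$$Y(\mathbf B):=\sum_{i\in S}\mathbf B^{(i)}-m\operatorname{Tr}_1[(\rho\otimes I)\mathbf B].$$

Let $L_a=(\rho^{-1/2}V_a\rho^{-1/2})^{\top}$. Multiplying $|\phi\rangle\langle\phi|$ by $L_a$ on the reference system and tracing that system out leaves $V_a$. Also $\operatorname{Tr}[\rho L_a]=0$. So (1) becomes
$$\Gamma_S=\sqrt{8nd^3}\,\sum_x\operatorname{Tr}[\Omega_xY(\mathbf B_x)],\qquad\mathbf B_x:=\frac1{\sqrt{8nd^3}}\sum_aL_a\otimes B_{a,x}.\tag{3}$$
The Gram matrix of the $L_a$ has norm at most $4d^2$. Lemma 10 therefore gives
$$\operatorname{Tr}_1\mathbf B_x^2\preceq I.\tag{4}$$
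It remains to show that the sum in (3) is $O\big(\sqrt{n(d+s)/d}\big)$ in absolute value.

### 4.3 Two moment lemmas

**Lemma 11.** *Suppose $0\preceq\Omega_x\preceq2^{2r}\Omega'_x$ for an integer $r\ge1$, and $\sum_x\operatorname{Tr}\Omega_x\le1$. For Hermitian operators $Y_x$,*
$$\Big|\sum_x\operatorname{Tr}[\Omega_xY_x]\Big|\le2\Big(\sum_x\operatorname{Tr}[\Omega'_xY_x^{2r}]\Big)^{1/(2r)}.$$

*Proof.* Apply Hölder's inequality to the spectral measures of the $Y_x$ under $\Omega_x$. Then use $Y_x^{2r}\succeq0$. ∎

**Lemma 12.** *Let $\mathbf B$ be Hermitian on $\mathcal K\otimes\mathcal G$ with $\|\mathbf B\|\le\theta$. Let $O$ be Hermitian on $\mathcal G$, and put $Y=\sum_{i=1}^m\mathbf B^{(i)}-O$. For unit vectors $\psi_1,\dots,\psi_m\in\mathcal K$, define*
$$y_0=\Big\|\sum_i\langle\psi_i|\mathbf B|\psi_i\rangle-O\Big\|,\qquad g=\Big\|\sum_i\langle\psi_i|\mathbf B^2|\psi_i\rangle\Big\|.$$
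*Then, for every unit vector $v\in\mathcal G$ and integer $r\ge1$,*
$$\|Y^r(\psi_1\otimes\cdots\otimes\psi_m\otimes v)\|^{1/r}\le y_0+2\sqrt{rg}+2r\theta.$$

The proof is in Appendix A.2.

### 4.4 Bounding the small and large eigenvalues

Set $r=s+1$ and $\theta=\sqrt{n/(rd)}$. Use the spectral decomposition to write
$$\mathbf B_x=\mathbf B_x^0+\mathbf B_x^+-\mathbf B_x^-.$$
Here $\mathbf B_x^0$ keeps the eigenvalues in $[-\theta,\theta]$, and $\mathbf B_x^\pm\succeq0$ come from those above $\theta$ and below $-\theta$. The map $Y$ is linear, so we treat the three parts separately.

**Small eigenvalues.** We use the first relation in (2). The state $\gamma'$ is a mixture of pure product states, and we bound the moment for each of them.

For such a state, $\Omega'_x=\bigotimes_{i\in S}\omega_{i,x_i}\otimes|v\rangle\langle v|$ with $\sum_{x_i}\omega_{i,x_i}=\rho$. Decompose each $\omega_{i,x_i}$ into rank-one terms. This gives independent random pairs $(x_i,\psi_i)$ with $\mathbb E|\psi_i\rangle\langle\psi_i|=\rho$ and
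$$\sum_x\operatorname{Tr}[\Omega'_xY(\mathbf B_x^0)^{2r}]=\mathbb E\,\Big\|Y(\mathbf B_x^0)^r\Big(\bigotimes_i\psi_i\otimes v\Big)\Big\|^2.$$
Define
$$Z=\sum_{i\in S}(|\psi_i\rangle\langle\psi_i|-\rho),\qquad\zeta=\sup_{A\in\mathcal A}|\operatorname{Tr}[ZA]|,$$
where $\mathcal A=\{A\in\mathbb H_d:\|A\|_{\rm HS}\le1,\ \|A\|\le\theta\}$.

For a unit vector $w\in\mathcal G$, consider $A_1=\langle w|\mathbf B_x^0|w\rangle$ and $A_2=\langle w|(\mathbf B_x^0)^2|w\rangle$. We have $A_1^2\preceq A_2\preceq\theta^2I$, and $\operatorname{Tr}A_2\le1$ by (4). Hence $A_1$ and $A_2/\theta$ belong to $\mathcal A$.

It follows that, however $\mathbf B_x^0$ depends on $x$, the quantities in Lemma 12 satisfy $y_0\le\zeta$ and $g\le2n/d+\theta\zeta$. The bound in that lemma is then at most $2\zeta+3\sqrt{rn/d}+3r\theta$.

By independence, $\mathbb E\zeta\le\mathbb E\|Z\|_{\rm HS}\le\sqrt n$. For $A\in\mathcal A$,
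$$\sum_i\mathbb E\langle\psi_i|A|\psi_i\rangle^2\le m\operatorname{Tr}[\rho A^2]\le2n/d.$$
Apply Fact 6 with $p=2r$, and then Lemma 11. Since $r\theta=\sqrt{rn/d}$, we obtain
$$\Big|\sum_x\operatorname{Tr}[\Omega_xY(\mathbf B_x^0)]\Big|\le C\big(\sqrt n+\sqrt{rn/d}\big).\tag{5}$$

**Large eigenvalues.** We now use the second relation in (2). Fix a sign, and let $\Phi=\sum_{j,k}|j\rangle\langle k|\otimes|j\rangle\langle k|$.

By Choi's theorem, $\theta\mathbf B_x^\pm=(\mathrm{id}\otimes\Lambda_x)(\Phi)$ for a completely positive map $\Lambda_x$ from $\mathbb C^{d\times d}$ to operators on $\mathcal G$. Since $\theta\mathbf B_x^\pm\preceq\mathbf B_x^2$, (4) gives $\Lambda_x(I)\preceq I$. Thus
$$\sum_x\operatorname{Tr}[\Omega_xY(\mathbf B_x^\pm)]=\frac1\theta\operatorname{Tr}[\tilde\Omega\,Y(\Phi)],\qquad\tilde\Omega:=\sum_x(\mathrm{id}\otimes\Lambda_x^\dagger)(\Omega_x),$$
where $\mathbb C^d$ now plays the role of $\mathcal G$. The marginal of $\tilde\Omega$ on the reference systems is at most $\rho^{\otimes m}$.

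Average $\tilde\Omega$ over conjugation by the $d^2$ Weyl operators on its last factor. The result is that marginal tensored with $I/d$, and one term of the average is $\tilde\Omega/d^2$. Hence
$$\tilde\Omega\preceq d^2\,(\rho^{\otimes m}\otimes I/d).$$

Apply Lemma 11 with $q=\lceil\log d\rceil$ in place of $r$. To bound the moment, purify each $\rho$ by $\phi$, write $I/d$ as a mixture of pure states, and use Lemma 12. We have $\|\Phi\|=d$ and $y_0=0$. Since $\Phi^2=d\Phi$, we also have $g=md\|\rho\|\le2n$. Therefore
$$\Big|\sum_x\operatorname{Tr}[\Omega_xY(\mathbf B_x^\pm)]\Big|\le\frac{C(\sqrt{qn}+qd)}\theta\le C\sqrt{qrd}\le C\sqrt{rn/d}.\tag{6}$$
The last two steps use $n\ge qd^2$.

Substituting (5) and (6) into (3) gives $|\Gamma_S|\le Cnd\sqrt{d+s}$. This proves Theorem 9. ∎

## 5 Upper bound with GHZ states

If $s<d$, or if $d$ is below a universal constant, part 1 of Theorem 1 follows from the randomized non-adaptive $O(d^{3/2}/\varepsilon^2)$ tester of [BCL20, CLO22]. Extra GHZ states can be ignored. We therefore assume that $d$ is large and $d\le s\le d^2$. Let $D=2d$.

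### 5.1 Preliminaries

**Lemma 13.** *For every $\rho_0$ there is a channel $\mathcal F$ from $\mathbb C^{d\times d}$ to $\mathbb C^{D\times D}$ such that $\mathcal F(\rho_0)=I/D$ and, for all states $\rho$,*
$$\|\mathcal F(\rho)-I/D\|_{\rm HS}^2\ge\|\rho-\rho_0\|_1^2/(8D).$$

*Proof.* Write $\rho_0=\sum_jp_j|j\rangle\langle j|$ and set $m_j=\lfloor dp_j\rfloor+1$, so that $\sum_jm_j\le D$. Choose orthonormal vectors $|j,k\rangle\in\mathbb C^D$ for $1\le k\le m_j$. Let $\mathcal N$ be the channel whose $k$th Kraus operator is $\sum_{j:m_j\ge k}m_j^{-1/2}|j,k\rangle\langle j|$.

Since $\mathcal N(\rho_0)\preceq I_D/d$, the operator $I_D/d-\mathcal N(\rho_0)$ is a state. Let $\mathcal F$ output this state with probability $1/2$ and apply $\mathcal N$ otherwise. With $X=\rho-\rho_0$, we get $\mathcal F(\rho)-I/D=\mathcal N(X)/2$ and
$$\|\mathcal N(X)\|_{\rm HS}^2=\sum_{j,l}\frac{|X_{jl}|^2}{\max\{m_j,m_l\}}.$$
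Choose a unitary $U$ with $\|X\|_1=\operatorname{Tr}[UX]$. By Cauchy–Schwarz,
$$\|X\|_1^2\le\|\mathcal N(X)\|_{\rm HS}^2\sum_{j,l}|U_{lj}|^2(m_j+m_l)\le2D\,\|\mathcal N(X)\|_{\rm HS}^2.\qquad∎$$

A *random reflection* is a Haar conjugate of $\operatorname{diag}(I_{D/2},-I_{D/2})$. For a random reflection $A$, define
$$\tau=\arctan(1/\sqrt n),\qquad\mu_0=\cos^n\tau,\qquad F=\mathbb E_A\cos(\tau J(A)).$$

**Lemma 14.** *Let $n\ge D$, with $D$ even and above a universal constant. For a state $\sigma$ on $\mathbb C^D$, let $u=\min\{1,\ n\|\sigma-I/D\|_{\rm HS}^2/D\}$ and $\mu=\operatorname{Tr}[\sigma^{\otimes n}F]$. Then $\mu=\mu_0$ if $\sigma=I/D$. In general, for a universal $c_1>0$,*
$$\mu\le\mu_0-c_1u,\qquad\operatorname{Tr}[\sigma^{\otimes n}F^2]-\mu^2\le C\Big(\frac1{D^2}+\frac uD\Big).$$

The proof is in Appendix B.

### 5.2 Algorithm

Let $C_1\ge1$ be a large constant. Set $u_0=C_1/\sqrt s$ and $n=\lceil8D^2u_0/\varepsilon^2\rceil$. Then $n\ge D$, and $u_0\le1$ for large $d$.

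> **Algorithm 1: certification with $s$ GHZ states**
>
> 1. Each node applies $\mathcal F$ to its copy.
> 2. The seed specifies independent random reflections $A_1,\dots,A_s$.
> 3. For $t=1,\dots,s$, the nodes run a round with observable $\tau A_t/2$ and phase $0$.
> 4. The referee computes the parities $b_1,\dots,b_s$ and their mean $\bar b$. It accepts if $\bar b\ge\mu_0-c_1u_0/2$.

*Proof of Theorem 1, part 1.* Let $\sigma=\mathcal F(\rho)$. The operator $F$ commutes with every $U^{\otimes n}$, and hence with all the Kraus operators in Lemma 5. For any polynomial $X$ in $F$, a round thus satisfies
$$\mathbb E_A\sum_bK_bXK_b=X,\qquad\mathbb E_A\sum_bb\,K_bXK_b=FX.$$
Composing these identities gives $\mathbb Eb_t=\mu$, and $\mathbb Eb_tb_{t'}=\operatorname{Tr}[\sigma^{\otimes n}F^2]$ for $t\ne t'$. By Lemma 14 and $1/D\le1/\sqrt s$,
$$\operatorname{Var}\bar b\le\frac1s+C\Big(\frac1{D^2}+\frac uD\Big)\le\frac C{C_1}(u_0^2+uu_0).$$

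If $\rho=\rho_0$, then $u=0$ and $\mathbb E\bar b$ lies $c_1u_0/2$ above the threshold. If $\|\rho-\rho_0\|_1>\varepsilon$, Lemma 13 gives $u\ge u_0$, so $\mathbb E\bar b$ lies at least $c_1u/2$ below the threshold.

In both cases Chebyshev's inequality bounds the error by $C/C_1$, which is at most $1/3$ for large $C_1$. Finally, $n=O(d^2/(\varepsilon^2\sqrt s))$. ∎

## 6 Simulating Keyl's measurement

### 6.1 Preliminaries

We use the following standard facts [GW09]. By Schur–Weyl duality, $(\mathbb C^d)^{\otimes n}=\bigoplus_\lambda\mathcal V_\lambda\otimes\mathcal S_\lambda$, where $\lambda$ ranges over partitions of $n$ with at most $d$ parts. Unitaries $U^{\otimes n}$ act irreducibly on $\mathcal V_\lambda$, and permutations of the copies act irreducibly on $\mathcal S_\lambda$.

The *weight* of a standard basis vector is its histogram $w\in\mathbb Z^d$. Every weight of $\mathcal V_\lambda$ satisfies $\sum_{j\le k}w_j\le\sum_{j\le k}\lambda_j$ for all $k$. The weight $\lambda$ has multiplicity one in $\mathcal V_\lambda$.

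The Casimir operator $\mathcal C=\sum_{a=1}^{d^2}J(V_a)^2$ acts on the summand $\lambda$ as the scalar $\|\lambda\|^2+h(\lambda)$, where $h(y)=\sum_{j<k}(y_j-y_k)$.

Let $\Pi_\lambda$ project onto the summand $\lambda$, and let $P_\lambda$ project onto its vectors of weight $\lambda$. Put $P_{\lambda,U}=U^{\otimes n}P_\lambda U^{\dagger\otimes n}$. *Keyl's measurement* has outcomes $(\lambda,U)$ and POVM density $\dim(\mathcal V_\lambda)P_{\lambda,U}$ with respect to Haar measure. Its marginal $\{\Pi_\lambda\}$ is *weak Schur sampling*.

### 6.2 A potential function

For a state $\omega$ of the $n$ copies, let $X(\omega)$ be the sum of its one-copy marginals. Thus $\operatorname{Tr}[X(\omega)A]=\operatorname{Tr}[\omega J(A)]$ and $\|X(\omega)\|_{\rm HS}\le n$.

Write $X(\omega)=\hat U\operatorname{diag}(x)\hat U^\dagger$ with $x_1\ge\dots\ge x_d$. Let $\hat\lambda$ be a partition nearest to $x$, and define
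$$e(\omega):=\operatorname{Tr}[\omega\mathcal C]-\|x\|^2-h(x).$$

**Lemma 15.** *$\operatorname{Tr}[\omega P_{\hat\lambda,\hat U}]\ge1-2e(\omega)$.*

*Proof.* By rotating, assume $\hat U=I$. Measure the commuting labels $\lambda$ and $w$ on $\omega$. Then $\mathbb Ew=x$, so
$$e(\omega)=\mathbb E\big[\|\lambda-x\|^2+2\langle x,\lambda-w\rangle+h(\lambda-w)\big].$$
The partial sums $\ell_k=\sum_{j\le k}(\lambda_j-w_j)$ are nonnegative integers, and $\ell_d=0$. Summation by parts gives
$$\langle x,\lambda-w\rangle=\sum_{k<d}(x_k-x_{k+1})\ell_k\ge0,\qquad h(\lambda-w)=2\sum_{k<d}\ell_k.$$
The last quantity is at least $2$ if $w\ne\lambda$. If $\lambda\ne\hat\lambda$, then $\|\lambda-x\|\ge\|\lambda-\hat\lambda\|/2\ge1/\sqrt2$. So the event $w=\lambda=\hat\lambda$ fails with probability at most $2e(\omega)$. ∎

A *weak round* has phase $-\pi/4$ and observable $\tau A$, where $A$ is uniform on the unit sphere of $\mathbb H_d$ and $0<\tau\le1/n$. Up to signs, its Kraus operators are
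$$K_b=\big(\cos(\tau J(A))+b\sin(\tau J(A))\big)/\sqrt2.$$

**Lemma 16.** *If a weak round takes $\omega$ to the conditional state $\omega'$, then*
$$\mathbb E\|X(\omega')\|_{\rm HS}^2-\|X(\omega)\|_{\rm HS}^2\ge\frac{2\tau^2e(\omega)^2}{d^4}-C\tau^4n^6.$$

*Proof.* Fix $A$, and write $J=J(A)$, $X=X(\omega)$ and $X'=X(\omega')$. Let $\Sigma$ be the symmetric operator on $\mathbb H_d$ with quadratic form $V\mapsto\operatorname{Var}_\omega J(V)$. Its norm is at most $n^2$.

Averaged over $b$, the round applies $e^{\pm i\tau J}$ with a random sign. So $\bar X:=\mathbb E_bX'$ is the average of the two matrices $e^{\pm i\tau A}Xe^{\mp i\tau A}$. In an eigenbasis of $A$ with eigenvalues $\alpha_j$, this multiplies $X_{jk}$ by $\cos(\tau(\alpha_j-\alpha_k))$. Hence
$$\|\bar X\|_{\rm HS}^2\ge\|X\|_{\rm HS}^2-\tau^2\|[A,X]\|_{\rm HS}^2,\qquad\|\bar X-X\|_{\rm HS}\le2\tau^2n.$$

Also, $\sum_bbK_b\omega K_b=\tau(J\omega+\omega J)+O(\tau^3n^3)$ in trace norm. It follows that, in Hilbert–Schmidt norm,
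$$\mathbb E_b[b(X'-\bar X)]=2\tau\Sigma A+O(\tau^3n^4).$$
The squared norm of the left side is at most $\mathbb E_b\|X'-\bar X\|_{\rm HS}^2$. Therefore
$$\mathbb E_b\|X'\|_{\rm HS}^2-\|X\|_{\rm HS}^2\ge\tau^2Q(A)-C\tau^4n^6,\qquad Q(A):=4\|\Sigma A\|_{\rm HS}^2-\|[A,X]\|_{\rm HS}^2.$$

The mean of $Q(A)$ is $d^{-2}$ times its sum over any orthonormal basis. In an eigenbasis of $X$, use the matrices $|j\rangle\langle j|$ and, for $j<k$,
$$V^+_{jk}=\frac{|j\rangle\langle k|+|k\rangle\langle j|}{\sqrt2},\qquad V^-_{jk}=\frac{i|k\rangle\langle j|-i|j\rangle\langle k|}{\sqrt2}.$$
Set $e_{jj}=\operatorname{Var}_\omega J(|j\rangle\langle j|)$ and
$$e_{jk}=\operatorname{Var}_\omega J(V^+_{jk})+\operatorname{Var}_\omega J(V^-_{jk})-(x_j-x_k).$$
These numbers sum to $e(\omega)$. They are nonnegative by the uncertainty relation, because $[V^+_{jk},V^-_{jk}]=i(|j\rangle\langle j|-|k\rangle\langle k|)$.

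For unit $V$ we have $\|\Sigma V\|_{\rm HS}\ge\operatorname{Var}_\omega J(V)$. Hence $Q(|j\rangle\langle j|)\ge4e_{jj}^2$, and
$$Q(V^+_{jk})+Q(V^-_{jk})\ge2(e_{jk}+x_j-x_k)^2-2(x_j-x_k)^2\ge2e_{jk}^2.$$
By Cauchy–Schwarz, the sum of $Q$ over the basis is at least $2e(\omega)^2/d^2$. ∎

### 6.3 Proof of Theorem 2

Run $s$ independent weak rounds with $\tau=1/(ns^{1/4})$. Let $\omega_t$ be the conditional state after $t$ rounds. The potential lies in $[0,n^2]$, so summing Lemma 16 gives
$$\frac1s\sum_{t<s}\mathbb Ee(\omega_t)^2\le\frac{Cn^4d^4}{\sqrt s}.$$
Take $s=\lceil C'(nd)^8/\delta^4\rceil$ with $C'$ large. Then for every initial state, some $t<s$ has $\mathbb Ee(\omega_t)\le\delta/4$.

**Reversing time.** For a distribution $\pi$ on partitions, let $\omega_0=\sum_\lambda\pi_\lambda\Pi_\lambda/\operatorname{Tr}\Pi_\lambda$, and choose $t$ as above. Let $y$ be the record of observables and parities in the first $t$ rounds, with Kraus operators $K_1,\dots,K_t$. Its POVM density is
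$$M_y=K_1\cdots K_tK_t\cdots K_1.$$

Since $\omega_0$ commutes with every $K_j$, the operator $\omega_0M_y$ is the unnormalized state produced by the reversed record. The observables are independent and identically distributed. Hence, when $y$ is generated from input $\omega_0$, the state $\omega_0M_y/\operatorname{Tr}[\omega_0M_y]$ has the same law as $\omega_t$.

Let the referee output the pair $(\hat\lambda,\hat U)$ associated with this state. Lemma 15 gives
$$\sum_\lambda\pi_\lambda\kappa_\lambda\ge1-\frac\delta2,\qquad\kappa_\lambda:=\frac1{\operatorname{Tr}\Pi_\lambda}\int\mathbf 1\{\hat\lambda=\lambda\}\operatorname{Tr}[M_yP_{\lambda,\hat U}]\,dy.$$

**Removing the prior.** The same formula assigns a score vector $(\kappa_\lambda)_\lambda$ to every randomized decoder of the full $s$-round record. These vectors form a bounded convex set in finite dimension. We have shown that for each $\pi$, one of them has $\pi$-average at least $1-\delta/2$. By the minimax theorem, applied to the closure, a single decoder has $\kappa_\lambda\ge1-\delta$ for all $\lambda$. Fix this decoder.

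**Symmetrizing.** Let the seed also specify a Haar unitary $W$ and a Haar diagonal unitary $\Theta$. Each node applies $W^\dagger$ before the first round, and the referee outputs $(\hat\lambda,W\hat U\Theta)$.

By invariance of Haar measure, the output $(\lambda,U)$ has POVM density $U^{\otimes n}N_\lambda U^{\dagger\otimes n}$, where
$$N_\lambda=\mathbb E\int\mathbf 1\{\hat\lambda=\lambda\}\,(\hat U\Theta)^{\dagger\otimes n}M_y(\hat U\Theta)^{\otimes n}\,dy.$$
The expectation is over $\Theta$ and the decoder's randomness.

The operator $N_\lambda$ is positive, and it commutes with permutations and with tensor powers of diagonal unitaries. Since the weight $\lambda$ has multiplicity one in $\mathcal V_\lambda$, $N_\lambda$ acts as a scalar on the range of $P_\lambda$. That scalar is
$$\operatorname{Tr}[N_\lambda P_\lambda]/\operatorname{Tr}P_\lambda=\kappa_\lambda\dim\mathcal V_\lambda.$$
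Hence
$$U^{\otimes n}N_\lambda U^{\dagger\otimes n}\succeq(1-\delta)\dim(\mathcal V_\lambda)P_{\lambda,U}.$$
On every input, the output distribution thus dominates $1-\delta$ times Keyl's distribution. Their total variation distance is at most $\delta$. ∎

*Proof of Corollary 3.* Average the joint POVM over conjugation by $U^{\otimes n}$ and by permutations. This does not increase its worst-case error. By Schur's lemma, each averaged element is a combination of the $\Pi_\lambda$. The averaged POVM is therefore weak Schur sampling followed by classical processing, and Theorem 2 applies. ∎

## A Deferred proofs for the lower bound

### A.1 Proof of Lemma 8

Let $W_t=\sum_{a<d^2}\beta_a(t)V_a$, where the $\beta_a$ are independent standard Brownian motions. This is the traceless part of a GUE matrix, so $\mathbb E\|W_t\|\le\kappa\sqrt{td}$ for a universal $\kappa$. Set $t=(80\kappa\varepsilon)^2/d^3$.

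By Doob's inequality, with probability at least $0.95$,
$$\sup_{t'\le t}\|W_{t'}\|\le20\kappa\sqrt{td}=1600\kappa^2\varepsilon/d.$$
This is less than $1/(2d)$ when $\varepsilon_0$ is small.

The variable $\|W_t\|_{\rm HS}^2/t$ is chi-squared with $d^2-1$ degrees of freedom. For $d\ge16$, Chebyshev's inequality shows that it is at least $d^2/2$ with probability at least $0.95$. When both events occur,
$$\|W_t\|_1\ge\|W_t\|_{\rm HS}^2/\|W_t\|\ge2\varepsilon.$$

Let $t_*$ be the minimum of $t$ and the first time at which $\|W\|=1/(2d)$. Until time $t_*$, the path $\rho_{\rm mm}+W$ stays in $\mathcal W$. With probability at least $0.9$ it ends more than $\varepsilon$ from $\rho_{\rm mm}$. Thus $\mathbb Ef(\rho_{\rm mm}+W_{t_*})\le1/3+0.1$.

Dynkin's formula now gives
$$\frac15\le f(\rho_{\rm mm})-\mathbb Ef(\rho_{\rm mm}+W_{t_*})\le\frac t2\sup_{\mathcal W}|\nabla^2f|.\qquad∎$$

### A.2 Proof of Lemma 12

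Let $P_i=|\psi_i\rangle\langle\psi_i|$ and $Q_i=I-P_i$ act on factor $i$. Let $b_i=\langle\psi_i|\mathbf B|\psi_i\rangle$, an operator on $\mathcal G$. Then
$$Y=\Big(\sum_ib_i-O\Big)+Y_-+Y_-^\dagger+Y_1,$$
where $Y_-=\sum_iP_i\mathbf B^{(i)}Q_i$ and $Y_1=\sum_iQ_i(\mathbf B^{(i)}-b_i)Q_i$.

For $E\subseteq[m]$, let $\Pi_E=\prod_{i\in E}Q_i\prod_{i\notin E}P_i$. Let $\mathcal L$ be the sum of the ranges of the $\Pi_E$ with $|E|\le r$. The initial vector has $E=\emptyset$, and each application of $Y$ increases $|E|$ by at most one. It therefore suffices to bound the norm of the compression of $Y$ to $\mathcal L$.

The first term has norm $y_0$. The operator $Y_1$ commutes with each $\Pi_E$ and has norm at most $2\theta|E|$ on its range.

For $Y_-$, take $w\in\mathcal L$. We have
$$\Pi_EY_-w=\sum_{i\notin E}\Pi_E\mathbf B^{(i)}\Pi_{E\cup\{i\}}w.$$
The row of operators $(\Pi_E\mathbf B^{(i)})_{i\notin E}$ has squared norm
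$$\Big\|\sum_{i\notin E}\Pi_E(\mathbf B^{(i)})^2\Pi_E\Big\|\le\Big\|\sum_{i\notin E}\langle\psi_i|\mathbf B^2|\psi_i\rangle\Big\|\le g.$$
Hence
$$\|Y_-w\|^2\le g\sum_E\sum_{i\notin E}\|\Pi_{E\cup\{i\}}w\|^2\le gr\|w\|^2.$$
The compressions of $Y_-$ and $Y_-^\dagger$ thus have norm at most $\sqrt{rg}$. Adding the four bounds proves the lemma. ∎

## B Proof of Lemma 14

Let $A,A'$ be independent random reflections. Unitary invariance, together with $\operatorname{Tr}A=0$ and $A^2=I$, gives $\mathbb EA=0$ and $\mathbb E[A\otimes A]=(D\cdot\mathrm{SWAP}-I)/(D^2-1)$. So for every matrix $X$,
$$\mathbb E|\operatorname{Tr}[XA]|^2=\frac{D\|X\|_{\rm HS}^2-|\operatorname{Tr}X|^2}{D^2-1}\le\frac{2\|X\|_{\rm HS}^2}D.\tag{7}$$

Put $\Delta=\sigma-I/D$, $a=\operatorname{Tr}[\sigma A]=\operatorname{Tr}[\Delta A]\in[-1,1]$, and $v=\mathbb Ea^2$. By (7), $\|\Delta\|_{\rm HS}\le1$ and $n\ge D$,
$$\|\Delta\|_{\rm HS}^2/D\le v\le2\|\Delta\|_{\rm HS}^2/D\le2u/D.\tag{8}$$
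As a function of the Haar unitary, $a$ is $2\|\Delta\|_{\rm HS}$-Lipschitz. Fact 7 gives $\mathbb Ea^4\le Cv^2$. By the Paley–Zygmund inequality, $\Pr[a^2\ge v/2]\ge c$.

**Mean.** Since $A$ and $-A$ have the same law, $F=\mathbb E(e^{i\tau A})^{\otimes n}$. With $z=1+ia/\sqrt n$, this gives $\mu=\mu_0\,\mathbb Ez^n$. In particular, $\mu=\mu_0$ when $\Delta=0$. Note that $e^{-1/2}\le\mu_0\le1$ and $|z|^n\le e^{1/2}$.

We have $|n\ln z-i\sqrt n\,a|\le a^2/2$. Hence
$$\mathbb Ez^n=\mathbb E\cos(\sqrt n\,a)+O(v).$$

Fix two anticommuting traceless reflections $Z_1,Z_2$. We may generate $A$ as $U(\cos\varphi\,Z_1+\sin\varphi\,Z_2)U^\dagger$, with $U$ Haar and $\varphi$ an independent uniform angle. Then $a=a_1\cos\varphi+a_2\sin\varphi$, where $a_j=\operatorname{Tr}[\Delta UZ_jU^\dagger]$ has the same law as $a$.

The average of $\cos(\sqrt n\,a)$ over $\varphi$ is the Bessel function $\mathrm J_0(y)$ at $y=\sqrt{n(a_1^2+a_2^2)}$. Since $1-\mathrm J_0(y)\ge c\min\{y^2,1\}$,
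$$1-\mathbb E\cos(\sqrt n\,a)\ge c\,\mathbb E\min\{na_1^2,1\}\ge cu.$$
By (8), the error $O(v)$ is at most half of this when $D$ is large. Thus $\mu\le\mu_0-c_1u$.

**Variance.** Define $a',z'$ from $A'$. Let $w=\operatorname{Tr}[\sigma AA']$ and $\eta=w-aa'$, so that $|\eta|\le2$. Then
$$\operatorname{Tr}[\sigma e^{i\tau A}e^{i\tau A'}]=\cos^2\tau\,(zz'-\eta/n).$$
Since $|zz'|\le1+1/n$, the binomial theorem gives
$$\operatorname{Tr}[\sigma^{\otimes n}F^2]-\mu^2=\mu_0^2\,\mathbb E\big[(zz'-\eta/n)^n-(zz')^n\big]\le\big|\mathbb E[\eta(zz')^{n-1}]\big|+C\,\mathbb E|\eta|^2.$$

Applying (7) with $X=\sigma A$ gives $\mathbb E|w|^2\le2\operatorname{Tr}[\sigma^2]/D\le2/D^2+2v$. Also $\mathbb E(aa')^2=v^2$. Hence $\mathbb E|\eta|^2\le C(D^{-2}+v)$.

For the first term, note that $|\mathbb E[aa'(zz')^{n-1}]|=|\mathbb E[az^{n-1}]|^2\le Cv$. Moreover,
$$\mathbb E[w(zz')^{n-1}]=\operatorname{Tr}[\sigma N^2],\qquad N:=\mathbb E[A(z^{n-1}-1)].$$
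We have $|z^{n-1}-1|\le C\min\{\sqrt n|a|,1\}$. Testing $N$ against matrices of unit Hilbert–Schmidt norm, and using Cauchy–Schwarz with (7), gives
$$|\operatorname{Tr}[\sigma N^2]|\le\|N\|_{\rm HS}^2\le\frac2D\,\mathbb E|z^{n-1}-1|^2\le\frac{Cu}D.$$
Together with (8), these estimates bound the variance by $C(D^{-2}+u/D)$. ∎
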